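# Exact Minimax Power of the Global Test for Functional Regression, from Sparse to Complete Observation

Claude

*Autonomous unpublished manuscript*

*Abstract:* We test whether the slope of a functional linear model vanishes when each curve is measured with error at $N$ random points, $2\le N\le\infty$. The case $N=\infty$ is the setting of Qu and Wang (2017). For every continuous covariance, with no condition on its eigenvalues or eigenfunctions, we determine the local minimax separation radius up to constants. A permutation test with no tuning parameter attains it. For Gaussian predictors of finite smoothness we obtain the exact asymptotic minimax power, and attain it without knowing the covariance or either error variance. For Brownian motion and its integrals the sharp constant is explicit. When $N$ is fixed, it is governed by the precision with which one measurement can be predicted from the others.

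## 1. Introduction

The functional linear model relates a scalar response to a centered random curve $X$ with covariance $\Gamma$ through
$$Y=\int_0^1\beta(t)X(t)\,dt+\epsilon. \tag{1}$$
Let $K$ be the smoothing spline kernel of order $m$, and put $\|\beta\|_\Gamma^2=\langle\Gamma\beta,\beta\rangle$. From $n$ independent subjects we wish to test $H_0:\beta=0$ against
$$\mathcal F(\rho)=\{\beta:\|\beta\|_K\le R,\ \|\beta\|_\Gamma\ge\rho\}.$$
Qu and Wang (2017) express the optimal order of $\rho$ through the eigenvalues $s_k$ of $K^{1/2}\Gamma K^{1/2}$. For fully observed curves and normal errors, their rate is $n^{-2r/(4r+1)}$ if $s_k\asymp k^{-2r}$, and $n^{-1/2}(\log n)^{1/4}$ if $s_k\asymp e^{-2rk}$.

Curves are seldom seen in full. Their ozone study rests on hourly readings, and a longitudinal study may offer two or three readings per subject. They leave open how the number of readings affects the power. We study this question for the data
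$$Y_i,\qquad T_{ij},\qquad W_{ij}=X_i(T_{ij})+e_{ij},\qquad i\le n,\ j\le N, \tag{2}$$
with independent uniform times $T_{ij}$. The value $N=\infty$ means that $X_i$ itself is observed.

For complete curves, Cardot et al. (2003), Hilgert, Mas and Verzelen (2013) and Lei (2014) developed tests based on principal components, and Shang and Cheng (2015) studied a penalized likelihood ratio test. For sparse curves, Yao, Müller and Wang (2005) proposed estimators and Kong, Staicu and Maity (2016) proposed tests. Estimation and prediction rates under discrete sampling are given by Zhou, Yao and Zhang (2023) and Yan and Yao (2026). Mostafaiy and Dawood (2026) obtain sparse-to-dense rates for testing a mean function. Exact minimax power is classical in diagonal Gaussian sequence models (Ermakov, 1991; Ingster, Sapatinas and Suslina, 2012). That theory does not cover (2), where the kernel, the covariance and the Fisher information need not commute and the last two are unknown.

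We strengthen the theorem of Qu and Wang in two steps.

1. **Every covariance and every $N\ge2$.** Theorems 1 and 2 give matching nonasymptotic bounds in terms of the root of one equation. The two rates above are special cases at $N=\infty$.
2. **Exact power.** Theorem 3 finds the limiting minimax power, for fixed and for growing $N$, and a test that attains it with unknown covariance. Theorem 4 evaluates the sharp constant.

Section 2 constructs the permutation test, Section 3 states the optimality results, and Section 4 gives examples. Section 5 discusses their limits. Sections 6 and 7 contain the proofs.

## 2. Smoothing Spline Permutation Test

### 2.1 Notation and definitions

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$, and $I$ for its identity operator. For an integer $m\ge1$, let $\mathcal H=W_2^m$ with
$$\|f\|_K^2=\sum_{k<m}f^{(k)}(0)^2+\|f^{(m)}\|^2.$$
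Its kernel $K$ has orthonormal eigenfunctions $\varphi_k$ and eigenvalues $\mu_k\asymp k^{-2m}$. The Gagliardo–Nirenberg inequality gives $\|f\|_\infty^2\le C\|f\|^{2-1/m}\|f\|_K^{1/m}$. Hence, if $\psi_1,\dots,\psi_p$ are orthonormal and $\|f\|_K^2\le b\|f\|^2$ on their span,
$$\sup_t\sum_{k\le p}\psi_k(t)^2\le Cb^{1/(2m)}. \tag{3}$$

Throughout we assume:

**(A1)** The $X_i,\epsilon_i,T_{ij},e_{ij}$ are independent, and identically distributed within each kind. The errors $\epsilon_i,e_{ij}$ are centered, with variances $\sigma^2,\tau^2\le L$. The covariance is continuous, $\Gamma(t,t)\le L$, and $E\langle X,f\rangle^4\le L\|f\|_\Gamma^4$ for all $f\in L_2$.

The last condition is that of Cai and Yuan (2012). Qu and Wang impose it only along an eigenbasis of $\Gamma$, which is insufficient even for complete curves.

**Proposition 1.** *Let $m=1$ and $N=\infty$. There is a predictor with $\sup_tEX(t)^4<\infty$, bounded kurtosis along an eigenbasis of $\Gamma$, and $s_k\asymp k^{-4}$, for which no test attains the rate $n^{-4/9}$.*

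In the *Gaussian model*, $X$ and both errors are Gaussian and $\sigma,\tau>0$. Constants $c,C$ may depend on fixed parameters such as $m,L,R,\alpha,\sigma,\tau$, but never on $n$, $N$ or $\Gamma$.

We identify a symmetric bilinear form $B$ on $\mathcal H$ with its operator and write $B(f)=B(f,f)$. A number $\lambda$ added to a form stands for $\lambda\|f\|_K^2$. Define
$$S(f)=\|f\|_\Gamma^2,\qquad \Sigma(f)=S(f)+\|f\|^2/N.$$
On $\mathcal H$, the eigenvalues of $S$ are the $s_k$. Put
$$h_k(\lambda)=\max_{\dim E=k}\ \min_{0\ne f\in E}\frac{\|f\|^2}{S(f)+\lambda\|f\|_K^2}\le\frac{\mu_k}{\lambda},$$
$$d(\lambda)=1+\Big\{\sum_k\frac{s_k^2}{(s_k+\lambda)^2}\Big\}^{1/2}+\frac1N\Big\{\sum_kh_k(\lambda)^2\Big\}^{1/2}. \tag{4}$$
The function $d$ is continuous and nonincreasing, while $\lambda d(\lambda)$ is nondecreasing. Let $\lambda^*=\lambda^*(\Gamma)$ be the root of
$$d(\lambda)=n\lambda.$$
Since $d(\lambda)\le1+C/\lambda$, we have $\lambda^*\le Cn^{-1/2}$.

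### 2.2 The covariance estimator

Let $V_i(f)=N^{-1}\sum_jW_{ij}f(T_{ij})$. Let $V_i'(f)$ and $V_i''(f)$ be the corresponding averages over the first $\lfloor N/2\rfloor$ measurements and over the rest. If $N=\infty$, all three equal $\langle X_i,f\rangle$. From the first $l$ subjects form
$$\hat S(f,g)=\frac1{2l}\sum_{i\le l}\{V_i'(f)V_i''(g)+V_i''(f)V_i'(g)\}. \tag{5}$$
Multiplying distinct measurements to remove the error variance is standard (Yao, Müller and Wang, 2005). Yan and Yao (2026) use a related pooled ridge method for prediction.

### 2.3 The test

Take $n\ge8$ and $l=\lfloor n/2\rfloor$. Let $\hat S_+$ be the positive part of $\hat S$ on $\mathcal H$. Compute $\hat d$ from (4) with $\hat S_+$ in place of $S$, and solve $\hat d(\hat\lambda)=n\hat\lambda$. Regarding $V_i$ as an element of $\mathcal H$, put
$$U=\sum_{i\ne i';\ i,i'>l}Y_iY_{i'}\,\langle V_i,(\hat S_++\hat\lambda)^{-1}V_{i'}\rangle_K. \tag{6}$$
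Reject $H_0$ if at most a fraction $\alpha$ of the permutations of $Y_{l+1},\dots,Y_n$ give a value at least $U$.

The test uses none of $\Gamma,\sigma,\tau,L,R$. The combination of sample splitting, regularization and permutation follows the two-sample test of Hagrass, Sriperumbudur and Li (2024).

## 3. Optimal Test

### 3.1 Minimax lower bound

Let $\operatorname{err}(\phi,\rho)$ be the type I error of a test $\phi$ plus its largest type II error over $\mathcal F(\rho)$. Since the covariance is unknown, we measure optimality over a neighborhood of it. Put
$$p=1+\Big\lfloor\sum_ks_k^2/(s_k+\lambda^*)^2\Big\rfloor.$$
Let $\mathcal N(\Gamma)$ consist of the continuous covariances $\Gamma'$ with
$$\tfrac12S\preceq S'\preceq S+\lambda^*,\qquad \operatorname{rank}(S'-S)\le2p,\qquad \Gamma'(t,t)\le L',$$
where $L'$ is a large enough constant depending on $m$ and $L$.

**Theorem 1.** *Let $\Gamma$ be any covariance allowed by (A1), and let $2\le N\le\infty$.*

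*(a) Every $\Gamma'\in\mathcal N(\Gamma)$ has $\lambda^*(\Gamma')\le3\lambda^*(\Gamma)$.*

*(b) There is a $\Gamma'\in\mathcal N(\Gamma)$ such that, in the Gaussian model with $\Gamma',\sigma,\tau$ known,*
$$\inf_\phi\operatorname{err}(\phi,\rho)\ge1-C\rho^2/\lambda^*(\Gamma)\qquad\text{for all }\rho>0.$$

### 3.2 Optimal adaptive test

**Theorem 2.** *For $n\ge8$ and $2\le N\le\infty$, the test (6) has level $\alpha$. Its type II error over $\mathcal F(\rho)$ is at most $C(\lambda^*/\rho^2)^{1/3}$.*

Thus $\sqrt{\lambda^*(\Gamma)}$ is the local minimax radius at every $\Gamma$, and one test attains it everywhere. Under the spectral conditions of Qu and Wang we obtain the following.

**Corollary 1.** *Let $L$ be large enough. Over the models with $L^{-1}\bar s_k\le s_k\le L\bar s_k$, the minimax rate of testing is*
$$\begin{cases}n^{-2r/(4r+1)}+(nN)^{-1/4},&\bar s_k=k^{-2r},\ r>m+1/2,\\ n^{-1/2}(\log n)^{1/4}+(nN)^{-1/4},&\bar s_k=e^{-2rk},\ r>0.\end{cases}$$

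Their rates therefore persist over these classes exactly when $N\gtrsim n^{(4r-1)/(4r+1)}$ and $N\gtrsim n/\log n$, respectively. The condition $r>m+1/2$ is forced by $\operatorname{tr}\Gamma<\infty$; see (12).

### 3.3 Exact asymptotic power

We now take the Gaussian model with $\Gamma,\sigma,\tau$ fixed, and assume:

**(A2)** For some $a>1/2$ and $r=m+a$,
$$\|\Gamma f\|_{W_2^a}\le L\|f\|_\Gamma\quad(f\in L_2),\qquad \|f\|\le L\|f\|_\Gamma^{m/r}\|f\|_K^{a/r}\quad(f\in\mathcal H).$$

This does not require $K$ and $\Gamma$ to share eigenfunctions. Section 4 verifies it for Matérn and Brownian predictors.

Let $\Omega_T=\{\Gamma(T_j,T_k)+\tau^21_{j=k}\}$ be the conditional covariance matrix of one subject's measurements, and write $g(T)=(g(T_j))_j$. Define the information forms
$$\mathcal I(g)=E\{g(T)^\top\Omega_T^{-1}g(T)\},\qquad A(f)=\mathcal I(\Gamma f),$$
with $A=S$ if $N=\infty$. Let $\operatorname{ind}(B)$ be the largest dimension of a subspace of $\mathcal H$ on which $B$ is positive definite. Put
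$$w(\lambda)^2=\int_0^\infty2y\,\operatorname{ind}(S-\lambda-yA)\,dy, \tag{7}$$
$$\rho_n^2(u)=\min_{\lambda>0}\Big\{R^2\lambda+\frac{\sqrt2\,\sigma^2u}{n}\,w(\lambda)\Big\}. \tag{8}$$
By Lemma 5, $w(\lambda)^2=\sum_kw_k^2$, where the $w_k$ are the positive eigenvalues of $(S-\lambda)f=w_kAf$. For $N=\infty$ they are Ermakov's weights $1-\lambda/s_k$.

**Theorem 3.** *Assume the Gaussian model and (A2), and fix $u>0$. Let $N\ge2$ be constant or tend to infinity, with $N=\infty$ allowed. Write $z_\alpha=\Phi^{-1}(1-\alpha)$.*

*(a) The statistic $\hat U$ in (10), which does not use $\Gamma,\sigma,\tau$, is asymptotically $N(0,1)$ under $H_0$. For every real $z$,*
$$\liminf_n\ \inf_{\beta\in\mathcal F(\rho_n(u))}P_\beta(\hat U>z)\ge\Phi(u-z).$$

*(b) Every sequence of tests $\phi_n$ of asymptotic level $\alpha$, even one that uses $\Gamma,\sigma,\tau$, satisfies*
$$\limsup_n\ \inf_{\beta\in\mathcal F(\rho_n(u))}E_\beta\phi_n\le\Phi(u-z_\alpha).$$

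So the minimax power tends to $\Phi(u-z_\alpha)$, and an unknown covariance costs nothing even in the constant. The proof also gives
$$\sqrt{\lambda^*}\lesssim\rho_n(u)\asymp n^{-2r/(4r+1)}+(nN)^{-2r/(4r+4a+1)}.$$
Hence (6) is rate optimal at each individual covariance satisfying (A2).

To construct $\hat U$, let $p$ now solve $p^{2r+1/2}(1+p^{2a}/N)=n$, and put
$$l=\lceil n/\log n\rceil,\qquad q=\lceil p\log^2n\rceil,\qquad M=\min(N,\lceil p^{2a}\log n\rceil).$$
We use only $M$ measurements per curve. If $N=\infty$, we generate them from (2) with standard normal errors. Let $F$ be the space of piecewise polynomials of degree at most $\lceil a\rceil$ on $q$ equal intervals, and let $\Pi$ be the $L_2$ projection onto $F$.

*Pilot estimates.* From the first $l$ subjects compute $\hat S$ and $\hat\sigma^2=l^{-1}\sum_{i\le l}Y_i^2$. Define $\hat\Gamma f\in F$ by $\langle\hat\Gamma f,g\rangle=\hat S(f,g)$ for $g\in F$. With $\lceil\log n\rceil$ equal bins per axis, let $\tilde\Gamma(s,t)$ be the symmetrized regressogram of $W_{i1}W_{i2}$ on $(T_{i1},T_{i2})$. Let $\tilde v(t)$ be the regressogram of $W_{i1}^2$ on $T_{i1}$, and put $\hat\tau^2=\int\{\tilde v(t)-\tilde\Gamma(t,t)\}dt$.

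*Scores for constant finite $N$.* Let $\hat\Omega_T$ have diagonal entries $\tilde v(T_j)$ and off-diagonal entries $\tilde\Gamma(T_j,T_k)$. Put
$$\zeta(g)=g(T)^\top\hat\Omega_T^{-1}W,\qquad \hat{\mathcal I}(g)=E_T\{g(T)^\top\hat\Omega_T^{-1}g(T)\}.$$

*Scores for $N\to\infty$.* Divide $[0,1]$ into $k=\lfloor M^{1/4}\rfloor$ equal bins. Let $\bar X(t)$ be $k^{-1}$ times the sum of those $W_j$, $j\le k^2$, for which $T_j$ lies in the bin of $t$. Put
$$\tilde V(f)=\langle\bar X,f\rangle+\frac1{M-k^2}\sum_{j>k^2}\{W_j-\bar X(T_j)\}f(T_j). \tag{9}$$
Let $\hat{\mathcal I}$ be the inverse of the $L_2$ operator with form $\hat S(\Pi f)+\hat\tau^2\|f\|^2/M$. It maps $F$ into $F$. Set $\zeta(g)=\tilde V(\hat{\mathcal I}g)$.

*The statistic.* Put $\hat A(f)=\hat{\mathcal I}(\hat\Gamma f,\hat\Gamma f)$, and compute $\hat w$ from (7) with $\hat S,\hat A$. Let $\tilde\lambda$ minimize the criterion in (8), with $\hat\sigma,\hat w$ substituted, to within a factor $1+1/n$. Let $\hat w_k$ and $\hat f_k$ be the positive eigenvalues and $\hat A$-orthonormal eigenvectors of $(\hat S-\tilde\lambda)f=\hat w_k\hat Af$. With $\zeta_i$ the score of subject $i$, define
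$$\hat U=\frac{\sum_{i\ne i';\ i,i'>l}Y_iY_{i'}\sum_k\hat w_k\,\zeta_i(\hat\Gamma\hat f_k)\,\zeta_{i'}(\hat\Gamma\hat f_k)}{\sqrt2\,n\,\hat\sigma^2\,\hat w(\tilde\lambda)}. \tag{10}$$
Set $\hat U=0$ if any step is undefined.

## 4. Examples

Condition (A2) holds whenever the reproducing kernel space of $\Gamma$ is $W_2^a$ with an equivalent norm, as for Matérn covariances. The first inequality is immediate. For the second, $\|f\|_\Gamma$ is equivalent to the norm dual to $W_2^a$. Projecting $f$ onto smooth splines with $k$ equally spaced knots gives $\|f\|\le C(k^a\|f\|_\Gamma+k^{-m}\|f\|_K)$, and we optimize over $k$.

Now let $X$ be standard Brownian motion integrated $a-1$ times, for an integer $a\ge1$. Then $g=\Gamma f$ solves $(-1)^ag^{(2a)}=f$, with $g^{(k)}(0)=g^{(a+k)}(1)=0$ for $k<a$, and $\|f\|_\Gamma=\|g^{(a)}\|$. Sobolev interpolation applied to $g^{(a)}$ gives (A2).

For constant finite $N$, define the leave-one-out precision
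$$\iota(t)=N\,E\Big\{\frac1{\operatorname{Var}(W_1\mid W_2,\dots,W_N,T)}\ \Big|\ T_1=t\Big\}.$$
For $N\to\infty$, put $\iota(t)=N/\tau^2$.

**Theorem 4.** *For this predictor, with $N$ as in Theorem 3 and $\lambda\to0$,*
$$w(\lambda)^2\sim\frac1\pi\int_0^1\!\!\int_0^\infty\Big(1+\frac{\omega^{2a}}{\iota(t)}\Big)^2(1-\lambda\omega^{2r})_+^2\,d\omega\,dt. \tag{11}$$
*Consequently,*
$$\rho_n^2(u)\sim R^2\,\frac{b+4r}{b}\left\{\frac{b\,\mathcal J\,u^2\sigma^4}{\pi(b+2r)(b+4r)\,n^2R^4}\right\}^{2r/(b+4r)},$$
*where $(b,\mathcal J)=(4a+1,\int_0^1\iota^{-2})$ if $N/n^{4a/(4r+1)}\to0$, and $(b,\mathcal J)=(1,1)$ if this ratio tends to infinity.*

Formulas (8) and (11) also cover the transition between the two cases. For Brownian motion and cubic splines ($a=1$, $m=2$), the transition occurs at $N\asymp n^{4/13}$. Below it,
$$\rho_n^2(u)\sim\frac{17}5R^2\left\{\frac{5u^2\sigma^4\int_0^1\iota^{-2}}{187\pi\,n^2R^4}\right\}^{6/17}.$$
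For fixed $N$ and $t>0$ we have $\iota(t)<N/\tau^2$. Treating the sampling as white noise of level $\tau^2/N$ therefore gives the right rate but too small a constant.

## 5. Discussion

For complete curves the eigenvalues $s_k$ determine the rate. For sampled curves they do not. Within one spectral class, the sampling term is $(nN)^{-2r/(4r+4a+1)}$ under (A2) and $(nN)^{-1/4}$ in the worst case. The numbers $h_k$ in (4) carry the missing information.

Theorem 1 is a local minimax statement, and outside (A2) a test that knows $\Gamma$ exactly may do better than $\sqrt{\lambda^*}$. Theorem 3 concerns a fixed Gaussian model, and its test uses $a$, $R$ and $u$. The lower bounds for finite $N$ require $\tau>0$. We have not treated $N=1$ or a grid common to all subjects.

## 6. Proofs of Theorems

The lemmas used here are stated and proved in Section 7.

### 6.1 Proof of Theorem 1

Write $\lambda=\lambda^*(\Gamma)$, $G=S+\lambda$, $h_k=h_k(\lambda)$ and $\nu^2=\sum s_k^2/(s_k+\lambda)^2$.

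(a) Since $S'+\lambda\succeq G/2$, we have $h_k'\le2h_k$. The rank condition gives $s'_{k+2p}\le s_k$, so $\nu'^2\le2p+\nu^2\le2+3\nu^2$. Hence the function (4) for $\Gamma'$ is at most $3d(\lambda)=3n\lambda$ at $\lambda$. Its monotonicity gives the claim.

(b) At most $4\nu^2\le4p$ eigenvalues $s_k$ exceed $\lambda$. So $\operatorname{span}(\varphi_1,\dots,\varphi_{5p})$ contains a $p$-dimensional subspace on which $G(f)\le2\lambda\|f\|_K^2$. Therefore $h_p\ge\mu_{5p}/(2\lambda)$. Together with $h_k\le\mu_k/\lambda$, this gives $\sum_{k>p}h_k^2\le Cph_p^2$. It follows that
$$\sum_{k\le p}(1+h_k/N)^2\ge c\,d(\lambda)^2=cn^2\lambda^2.$$

Ky Fan's principle, in the orthonormal basis $\sqrt{\mu_i}\varphi_i$ of $\mathcal H$, gives
$$\sum_{i>k}s_i\le\mu_{k+1}\sum_{i>k}S(\varphi_i)\le L\mu_{k+1}. \tag{12}$$
Thus $p\le1+k+L\mu_{k+1}/\lambda$ for every $k\ge0$. Taking $k=\lfloor\lambda^{-1/(2m+1)}\rfloor$ yields $\lambda p^{2m+1}\le C$.

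Let $\psi_k\in\mathcal H$ be $L_2$-orthonormal solutions of $G(\psi_k,\cdot)=g_k\langle\psi_k,\cdot\rangle$, where $g_k=1/h_k$. Let $P$ be the $L_2$ projection onto $\psi_1,\dots,\psi_p$, and define
$$\Gamma'=(I-P)\Gamma(I-P)+\sum_{k\le p}g_k\,\psi_k\otimes\psi_k.$$
Then $S'(f)=S(f-Pf)+G(Pf)$. Since $G(Pf,f-Pf)=0$, we get $S/2\preceq S'\preceq G$. The range of $\Gamma'-\Gamma$ lies in the span of the $\psi_k$ and $\Gamma\psi_k$, $k\le p$. So the rank condition holds and $\Gamma'$ is continuous.

Next, $P\Gamma P\preceq\sum_{k\le p}g_k\psi_k\otimes\psi_k$ and $g_p\le C\lambda p^{2m}$. Applying (3) with $b=g_p/\lambda$,
$$\Gamma'(t,t)\le2L+3\sum_{k\le p}g_k\psi_k(t)^2\le2L+C\lambda p^{2m+1}\le L'.$$
Thus $\Gamma'\in\mathcal N(\Gamma)$. Finally, $\Gamma'\psi_k=g_k\psi_k$ for $k\le p$, and $S'=G\succeq\lambda$ on the span of these functions. Lemma 4(b), with $c\lambda$ in place of $\lambda$, completes the proof. ∎

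### 6.2 Proof of Theorem 2 and Corollary 1

Under $H_0$ the responses are exchangeable and independent of all measurements. This gives the level.

Let $\beta\in\mathcal F(\rho)$ and $x=(\rho^2/\lambda^*)^{1/3}$. We may assume $x^2\ge\max(1,2R^2)$. Put $\lambda=x\lambda^*$, $G=S+\lambda$, and
$$J=G^{-1/2}\Sigma G^{-1/2},\qquad\Delta=G^{-1/2}(\hat S-S)G^{-1/2}.$$
We have $\|J\|_{HS}\le d(\lambda)\le n\lambda^*$. Also $\Sigma(f)\le(L+1)\|f\|^2$, so the $k$th eigenvalue of $J$ is at most $C/(\lambda k^2)$. Hence
$$\operatorname{tr}J\le\sum_k\min\{n\lambda^*,C/(\lambda k^2)\}\le C\sqrt{n/x}.$$
Summing Lemma 1 over a $G$-orthonormal basis gives $E\|\Delta\|_{HS}^2\le C(\operatorname{tr}J)^2/n\le C/x$. We may therefore work on the event $\|\Delta\|_{HS}\le1/2$.

On this event $\hat S\succeq-\lambda/2$, so $G/2\preceq\hat S_++\lambda\preceq2G$. Moreover,
$$\hat S(\hat S+\lambda)^{-1}-SG^{-1}=\lambda G^{-1/2}\Delta(1+\Delta)^{-1}G^{-1/2}$$
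has Hilbert–Schmidt norm at most one. Taking positive parts is a contraction in this norm, so the same bound holds with $\hat S_+$ on the left. These facts give $d(\lambda)/2\le\hat d(\lambda)\le2d(\lambda)$.

Since $n\lambda^*/x\le d(\lambda)\le n\lambda^*$, we obtain $\lambda/(2x^2)\le\hat\lambda\le2\lambda$. Thus
$$G/(4x^2)\preceq\hat S_++\hat\lambda\preceq4G.$$

Condition on the first $l$ subjects and put $Z_i=(\hat S_++\hat\lambda)^{-1/2}V_i$. Since $E(YV)=S\beta$ and $s^2/(s+\lambda)\ge s-\lambda$,
$$\|E(YZ)\|_K^2\ge\tfrac14\{S(\beta)-\lambda R^2\}\ge\rho^2/8.$$
By Lemma 1, the second moment operators of $Z$ and $YZ$ are dominated by a trace class operator of Hilbert–Schmidt norm at most $Cx^2\|J\|_{HS}$. Lemma 2 bounds the conditional type II error by $Cx^2\lambda^*/\rho^2=C/x$. This proves the theorem.

For the corollary, the last term of (4) is at most $C/(N\lambda)$. The middle term is at most $C\lambda^{-1/(4r)}$ in the polynomial case. In the exponential case it is at most $C\sqrt{\log n}$ for $\lambda\ge1/n$. The upper bounds follow.

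For the lower bounds, take $\Gamma=\sum_k(t_k/\mu_k)\varphi_k\otimes\varphi_k$ with $t_1=(nN)^{-1/2}$ and $t_{k+1}=\bar s_k$. By (3), $\sum_{k\le p}\varphi_k(t)^2\le Cp$, so the series converges uniformly. The ordered $t_k$ are comparable to $\bar s_k$, uniformly in $n$ and $N$. Applying Lemma 4(b) to $\varphi_1$ gives the term $(nN)^{-1/4}$. Applying it to $\varphi_2,\dots,\varphi_{p+1}$, with $p=\lceil n^{2/(4r+1)}\rceil$ or $p=\lceil(\log n)/(4r)\rceil$, gives the other term. ∎

### 6.3 Proof of Theorem 3(a)

Put $\lambda_n=p^{-2r}$, $\kappa=1+p^{2a}/N$ and $G=S+\lambda_n$. Then $p\ge n^c$ for large $n$. Since $\kappa\le2p^{2a}$ and $m\ge1$,
$$n\lambda_n=\kappa\sqrt p,\qquad n\lambda_n^2\to0,\qquad q^2\kappa^2/l\le Cp^{3/2-2m}\log^5n\to0. \tag{13}$$
In this subsection $\Sigma$ is defined with $M$ in place of $N$.

*Step 1: the pilot estimates.* We claim that, uniformly in $f\in\mathcal H$,
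$$\begin{aligned}|\hat S(f)-S(f)|+\kappa\,\hat{\mathcal I}(\hat\Gamma f-\Gamma f)&\le o_p(1)\,G(f),\\ |\hat A(f)-A(f)|&\le o_p(1)\{A(f)+G(f)/\kappa\}.\end{aligned} \tag{14}$$
We also claim that, given the pilot sample and uniformly in $g\in F$,
$$E\{\zeta(g)\mid X\}=\hat{\mathcal I}(g,X),\qquad E\zeta(g)^2=\{1+o_p(1)\}\hat{\mathcal I}(g),\qquad E\zeta(g)^4\le Cq\,\hat{\mathcal I}(g)^2, \tag{15}$$
with probability tending to one. None of these statements involves $\beta$.

By (A2) and piecewise polynomial approximation, $\|(I-\Pi)\Gamma^{1/2}\|_{op}\le Cq^{-a}$. Since $\kappa M\le3p^{2a}\log n$,
$$S(g-\Pi g)\le CMq^{-2a}\Sigma(g)=o(\kappa^{-1})\Sigma(g),\qquad g\in L_2. \tag{16}$$
In particular, $\Sigma(\Pi g)\le C\Sigma(g)$.

By Lemma 5(b), the trace of $\Sigma$ relative to $G$ is at most $Cp\kappa$. Equip $\mathcal H$ with the inner product $G$ and $F$ with $\Sigma$. By Lemma 1, the expected squared Hilbert–Schmidt norms of $\hat S-S$ on $\mathcal H\times\mathcal H$, $\mathcal H\times F$ and $F\times F$ are at most
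$$Cp^2\kappa^2/l=o(1),\qquad Cp\kappa q/l=o(\kappa^{-1}),\qquad Cq^2/l=o(1). \tag{17}$$
The first bound controls $\hat S-S$ in (14). The second, (16), and the identity
$$\langle\hat\Gamma f-\Gamma f,g\rangle=(\hat S-S)(f,\Pi g)-S(f,g-\Pi g)$$
give
$$\sup_{\Sigma(g)\le1}\langle\hat\Gamma f-\Gamma f,g\rangle^2\le o_p(\kappa^{-1})G(f). \tag{18}$$

The regressograms are uniformly consistent, by continuity of $\Gamma$, Chebyshev's inequality and a union bound over the cells. Hence $\hat\tau^2\to\tau^2$ in probability.

For constant $N$, the bound $\Omega_T\succeq\tau^2$ shows that $\hat\Omega_T=\{1+o_p(1)\}\Omega_T$ as quadratic forms, uniformly in $T$. Then (15) follows from normality given $T$, the bound $\|g\|_\infty^2\le Cq\|g\|^2$ on $F$, and Lemma 3(a).

For $N\to\infty$, (16) and the third bound in (17) give $\hat{\mathcal I}=\{1+o_p(1)\}(\Gamma+\tau^2I/M)^{-1}$ as forms. Then (15) follows from Lemma 3(b) and the same bound on $F$.

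In both cases $\hat{\mathcal I}$ is $1+o_p(1)$ times the information form for $M$ measurements. So (18) and Lemma 3(a) prove (14), with $A$ computed from $M$ measurements. If $M<N$, then $\kappa\le2$. By Lemma 5(b), the forms $A$ for $M$ and for $N$ then both lie between $S-CG/\log n$ and $S$. Thus (14) holds as stated.

*Step 2: the weights.* Let $\lambda/\lambda_n$ range over a fixed compact subset of $(0,\infty)$. By (14) and Lemma 5(b), there is a $y_0=C\kappa$ such that, with probability tending to one,
$$y_0\hat A-(\hat S-\lambda)\succeq(S+\lambda)/4.$$
So Lemma 5(a) applies, and the true and estimated weights are at most $y_0$.

For $y\le y_0$, (14) places $\hat S-\lambda-y\hat A$ between the forms $(1\pm\varepsilon)S-(1\mp\varepsilon)(\lambda+yA)$, with $\varepsilon=o_p(1)$. Put $\vartheta=(1+\varepsilon)/(1-\varepsilon)$. Integrating the indices gives
$$\vartheta^{-1}w(\vartheta\lambda)\le\hat w(\lambda)\le\vartheta\,w(\lambda/\vartheta). \tag{19}$$

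Lemma 5(b) gives $w(x\lambda_n)\asymp n\lambda_n$ for fixed $x$, and $w(x\lambda_n)\ge cx^{-1/(4r)}n\lambda_n$ for all $x\le1$. Both $w$ and $\hat w$ are nonincreasing. Also $\hat\sigma^2=\{1+o_p(1)\}\{\sigma^2+S(\beta)\}$ uniformly over $\|\beta\|_K\le R$.

Comparing with the value at $\lambda_n$ shows that the minimizer in (8), and $\rho_n^2(u)$ itself, are of order $\lambda_n$. In the same way, with probability tending to one,
$$\tilde\lambda\asymp\lambda_n,\qquad \hat w:=\hat w(\tilde\lambda)\asymp n\lambda_n,\qquad\max_k\hat w_k/\hat w\le Cp^{-1/2}. \tag{20}$$
If $S(\beta)\to0$, evaluate the estimated criterion at $\vartheta$ times the minimizer in (8). By (19),
$$R^2\tilde\lambda+\sqrt2\,\sigma^2u\,\hat w/n\le\{1+o_p(1)\}\rho_n^2(u). \tag{21}$$

*Step 3: the mean.* Condition on a pilot sample for which these bounds hold with a deterministic $o(1)$. Put $\hat g_k=\hat\Gamma\hat f_k$ and $\xi_i=Y_i(\hat w_k^{1/2}\zeta_i(\hat g_k))_k$. By (15), $\theta=E\xi$ has coordinates $\hat w_k^{1/2}\hat{\mathcal I}(\hat g_k,\Gamma\beta)$.

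The $\hat g_k$ are $\hat{\mathcal I}$-orthonormal. By Bessel's inequality and (14), replacing $\Gamma\beta$ by $\hat\Gamma\beta$ moves $\theta$ by $o(1)G(\beta)^{1/2}$. By Lemma 5(a), the resulting vector has squared length at least $\hat S(\beta)-\tilde\lambda R^2$. Therefore
$$|\theta|^2\ge S(\beta)-\tilde\lambda R^2-o(1)G(\beta). \tag{22}$$

*Step 4: the limit law.* With $\bar\xi_i=\xi_i-\theta$ and $n'=n-l$, the numerator of (10) is
$$\sum_{i\ne i'}\bar\xi_i^\top\bar\xi_{i'}+2(n'-1)\sum_i\theta^\top\bar\xi_i+n'(n'-1)|\theta|^2. \tag{23}$$
Given $T$, the response and the scores are jointly normal. So (15) gives, as quadratic forms,
$$\Psi:=\operatorname{Cov}(\xi)=\{\sigma^2+O(S(\beta))+o(1)\}\operatorname{diag}(\hat w_k).$$
It also gives $E(x^\top\bar\xi)^4\le Cq(\sum_k\hat w_kx_k^2)^2$. Using this twice, with Minkowski's inequality, yields $E(\bar\xi_1^\top\bar\xi_2)^4\le Cq^2\hat w^4$.

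We use Theorem 1 of Hall (1984). Let $H$ be a symmetric degenerate kernel, which may depend on $n$, and put $H^{(2)}(x,y)=E\{H(\xi,x)H(\xi,y)\}$. If
$$\{E(H^{(2)})^2+n^{-1}EH^4\}/(EH^2)^2\to0,$$
then $\sum_{i\ne i'}H(\xi_i,\xi_{i'})/(2n^2EH^2)^{1/2}$ tends in law to $N(0,1)$.

Here $EH^2=\operatorname{tr}\Psi^2$ and $E(H^{(2)})^2=\operatorname{tr}\Psi^4$. When $S(\beta)\to0$, the ratio is $O(p^{-1}+q^2/n)$ and tends to zero.

Put $\Delta_n=n|\theta|^2/(\sqrt2\sigma^2\hat w)$. After division by $n\hat w$, the linear term of (23) has variance $O(p^{-1/2}\Delta_n)$. Take any sequence of slopes and pass to subsequences.

* If $\beta=0$, then $\theta=0$ and $\hat U$ is asymptotically $N(0,1)$.
* If $\beta\in\mathcal F(\rho_n(u))$ and $S(\beta)=O(\lambda_n)$, then (20)–(22) give $\Delta_n\ge u-o(1)$. Moreover, $\hat U$ is an asymptotically standard normal variable plus $\{1+o_p(1)\}\Delta_n$.
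* If $S(\beta)/\lambda_n\to\infty$, then $\Delta_n\to\infty$. The first term of (23) is $O_p(n\hat w)$, so $\hat U\to\infty$ in probability.

This proves (a). ∎

### 6.4 Proof of Theorem 3(b)

*Step 1: a least favorable covariance for the slope.* Fix $u'>u$. Put $t=\sqrt2\sigma^2u'/n$ and $\chi(\lambda)=R^2\lambda+tw(\lambda)$. Let $\lambda_0\asymp\lambda_n$ minimize $\chi$. Since $w(\lambda_0)\asymp n\lambda_n$, there is an $\eta>0$ such that, for large $n$,
$$\chi(\lambda_0)\ge(1+2\eta)\rho_n^2(u).$$

For $\lambda\asymp\lambda_n$, take the eigenpairs of Lemma 5 and define the operator
$$B_\lambda=\frac{t}{w(\lambda)}\sum_kw_k\,f_k\otimes f_k$$
on $\mathcal H$. On the span of the $f_k$ we have $S-\lambda\succeq0$, so Lemma 5(b) gives $\lambda\|f\|_K^2\le C\kappa A(f)$ there. Using (13),
$$\|A^{1/2}B_\lambda A^{1/2}\|_{HS}\le t,\qquad\|A^{1/2}B_\lambda A^{1/2}\|_{op}\le Ct/\sqrt p,\qquad\|B_\lambda\|_{op}\le C/p. \tag{24}$$

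By (25) below, $\operatorname{tr}\{(S-\lambda_0)B_\lambda\}\le tw(\lambda_0)$, while $\operatorname{tr}\{(S-\lambda)B_\lambda\}=tw(\lambda)$. Since $\chi(\lambda_0)\le\chi(\lambda)$, it follows that
$$(\lambda_0-\lambda)(R^2-\operatorname{tr}B_\lambda)\le0.$$
With $\lambda_\pm=(1\pm1/n)\lambda_0$, some convex combination $B$ of $B_{\lambda_+}$ and $B_{\lambda_-}$ therefore has $\operatorname{tr}B=R^2$. It also satisfies (24).

The identity $\operatorname{tr}(SB_\lambda)=\chi(\lambda)+\lambda(\operatorname{tr}B_\lambda-R^2)$ now gives
$$\chi(\lambda_0)-(\lambda_+-\lambda_-)R^2\le\operatorname{tr}(SB)\le C\lambda_n.$$

*Step 2: the prior.* Write $B/(1+\eta)=\sum_kv_k\otimes v_k$. After an orthogonal rotation of this finite family, the $v_k$ are $S$-orthogonal. Let $\beta=\sum_k\pm v_k$ with independent fair signs. For large $n$,
$$S(\beta)=\frac{\operatorname{tr}(SB)}{1+\eta}\ge\rho_n^2(u),\qquad E\|\beta\|_K^2=\frac{R^2}{1+\eta},\qquad\operatorname{Var}\|\beta\|_K^2\le2\|B\|_{HS}^2\le\frac Cp.$$
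So $\beta\in\mathcal F(\rho_n(u))$ with probability tending to one. Condition the prior on this event.

Let $P_\pi$ be the resulting mixture, and let $\Lambda=dP_\pi/dQ$ with $Q$ as in Lemma 4. Conditioning multiplies the bound on the second moment by $1+o(1)$. By (24), the numbers $b_k$ of that lemma satisfy $\sum b_k^2\le2u'^2$ and $\max b_k\to0$. With (13), this gives
$$\operatorname{TV}(Q,P_0)\to0,\qquad\limsup E_Q\Lambda^2\le e^{u'^2}.$$

*Step 3: the likelihood ratio.* We identify $\Lambda$ by showing that one statistic exhausts its second moment, as in Janson (1995). Any auxiliary randomization used by $\hat U$ is counted as part of the data.

Let $Z\sim N(0,1)$, $\ell(z)=e^{uz-u^2/2}$ and $\ell_b=\min(\ell,b)$. By part (a), $\hat U$ tends in law to $Z$ under $Q$, and
$$\liminf E_\pi\ell_b(\hat U)\ge E\ell_b(Z+u)=E\{\ell(Z)\ell_b(Z)\}.$$
Expanding the square,
$$\limsup E_Q\{\Lambda-\ell_b(\hat U)\}^2\le e^{u'^2}-e^{u^2}+E\{\ell(Z)-\ell_b(Z)\}^2=:\varepsilon^2.$$

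For $k=\ell(z_\alpha)$ we have $E_\pi\phi_n\le kE_Q\phi_n+E_Q(\Lambda-k)_+$. Hence
$$\limsup E_\pi\phi_n\le k\alpha+E\{\ell(Z)-k\}_++\varepsilon=\Phi(u-z_\alpha)+\varepsilon.$$
Let $b\to\infty$ and then $u'\downarrow u$. ∎

### 6.5 Proof of Theorem 4

Restricting a form to a subspace of codimension $k$ lowers its index by at most $k$. Call $z\in W_2^k$ *clamped* at a point if its derivatives of order below $k$ vanish there. Put $\mathcal D=(-1)^ad^{2a}/dt^{2a}$. Then $\Gamma\mathcal Dz=z$ whenever $k\ge2a$ and $z$ is clamped at $0$ and $1$.

Suppose first that $N\to\infty$, and put $\delta=\tau^2/N$. By Lemma 3, replacing $\mathcal I$ by $(\Gamma+\delta I)^{-1}$ changes $w$ by a factor $1+o(1)$. Take
$$f=\mathcal Dz+\delta\mathcal D^2z,$$
with $z\in W_2^{m+4a}$ clamped at both ends. If $\delta=0$, use $W_2^{m+2a}$ instead. This map is injective, and its range has bounded codimension in $\mathcal H$.

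Since $\Gamma f=(\Gamma+\delta I)\mathcal Dz=z+\delta\mathcal Dz$, the form $S-\lambda-yA$ has, as a form in $z$, the Fourier symbol
$$\omega^{2a}(1+\delta\omega^{2a})\{(1+\delta\omega^{2a})(1-\lambda\omega^{2r})-y\}.$$
Clamped functions also have bounded codimension among periodic ones. Counting the frequencies in $2\pi\mathbb Z$ gives
$$\operatorname{ind}(S-\lambda-yA)=\pi^{-1}\operatorname{Leb}\{\omega>0:(1+\delta\omega^{2a})(1-\lambda\omega^{2r})>y\}+O(1).$$
With $\kappa$ as in Lemma 5(b), both the index and the Lebesgue measure vanish for $y>C\kappa$. So the error in (7) is $O(\kappa^2)=o(w^2)$, which proves (11).

Now let $N$ be constant. Separating the diagonal of $\Omega_T^{-1}$ shows that $\mathcal I$ is multiplication by $\iota$ plus an integral operator with bounded kernel. The function $\iota$ is continuous and positive, and the integral operator is compact. Given $\eta>0$, we can therefore choose a finite partition into intervals $E$, values $\iota_E$ within a factor $1\pm\eta$ of $\iota$ on $E$, and a subspace of finite codimension on which
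$$(1-2\eta)\sum_E\iota_E\int_Eg^2\le\mathcal I(g)\le(1+2\eta)\sum_E\iota_E\int_Eg^2.$$

Take $f=\mathcal Dg$ with $g\in W_2^{m+2a}$ clamped at every partition point. The two bounding forms split over the intervals, with symbols $\omega^{2a}(1-\lambda\omega^{2r})-(1\pm2\eta)y\iota_E$. Count frequencies on each interval as before. Letting $\lambda\to0$ and then $\eta\to0$ gives (11), in which the summand $1$ is now negligible.

Finally,
$$\int_0^\infty\omega^{b-1}(1-\lambda\omega^{2r})_+^2\,d\omega=\frac{8r^2\lambda^{-b/(2r)}}{b(b+2r)(b+4r)}.$$
In each of the two stated cases, $w(\lambda)^2$ is asymptotic to $\mathcal J/\pi$ times this integral for $\lambda\asymp\lambda_n$. Minimizing (8) gives the formula for $\rho_n^2(u)$. ∎

## 7. Proofs of Propositions and Lemmas

*Proof of Proposition 1.* For $j\ge1$, let $E_j=\{4j\}\cup\{4i+2:32^j<i<32^j+16^j\}$, a set of size $16^j$. Put
$$X=\sum_{k\text{ odd}}k^{-1}z_k\varphi_k+\sum_j8^{-j}\sum_{k\in E_j}z_k\varphi_k.$$
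The $z_k$ are independent and standard normal, except that $z_{4j}$ equals $\pm16^j$ with probability $256^{-j}/2$ each and is zero otherwise.

By (3), $\sup_tEX(t)^4<\infty$. In a Hadamard basis of each block, every score has kurtosis at most $4$. Block $j$ contributes to $S$ one eigenvalue of order $j^{-2}64^{-j}$ and $16^j-1$ eigenvalues of order $16^{-4j}$. Together with the odd indices, this gives $s_k\asymp k^{-4}$.

Take $\beta_j=R\sqrt{\mu_{4j}}\varphi_{4j}$ and $n_j=\lfloor256^j/j\rfloor$. Then $n_j^{8/9}S(\beta_j)\to\infty$. However, $\langle X_i,\beta_j\rangle=0$ for all $i\le n_j$ with probability at least $1-1/j$. So $\operatorname{TV}(P_{\beta_j},P_0)\to0$. ∎

**Lemma 1.** *Let $\|\beta\|_K\le R$. Then $E\{YV(f)\}=S(\beta,f)$, and*
$$E\{(1+Y^2)V(f)^2\}\le C\Sigma(f),\qquad E\{\hat S(f,g)-S(f,g)\}^2\le C\Sigma(f)\Sigma(g)/l.$$

*Proof.* Mean square continuity, (A1) and Fatou's lemma give $EX(t)^4\le L^3$. Given $X$, each of $V(f),V'(f),V''(f)$ has mean $\langle X,f\rangle$ and second moment at most
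$$Q_f=\langle X,f\rangle^2+\frac3N\int(X^2+\tau^2)f^2.$$
Minkowski's inequality gives $(EQ_f^2)^{1/2}\le C\Sigma(f)$. By conditional independence, $E\{V'(f)V''(g)\}=S(f,g)$, and
$$E\{V'(f)^2V''(g)^2\}\le E(Q_fQ_g),\qquad E\{Y^2V(f)^2\}\le E\{(\langle X,\beta\rangle^2+\sigma^2)Q_f\}.$$
The Cauchy–Schwarz inequality finishes the proof. ∎

The next lemma uses the two-moment method of Kim, Balakrishnan and Wasserman (2022) and the permutation moment formula of Mantel (1967).

**Lemma 2.** *Let $(Y_i,Z_i)$, $i\le k$, $k\ge4$, be centered and i.i.d., with $Z_i\in\mathcal H$ and $EY^2\le C$. Suppose the second moment operators of $Z$ and $YZ$ are dominated by a trace class operator $J$, and $\theta=E(YZ)\ne0$. Then the permutation test based on*
$$U=\frac1{k(k-1)}\sum_{i\ne j}Y_iY_j\langle Z_i,Z_j\rangle_K$$
*accepts with probability at most $Cx$, where $x=\|J\|_{HS}/(k\|\theta\|_K^2)$.*

*Proof.* Assume $x\le1$. The Hoeffding decomposition gives $EU=\|\theta\|_K^2$ and $\operatorname{Var}U\le4(x+x^2)\|\theta\|_K^4$. So $P(U<\|\theta\|_K^2/2)\le32x$.

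For a symmetric array $a$ with zero diagonal, let $a_{[2]},a_{[3]},a_{[4]}$ be the sums of $a_{ij}^2$, $a_{ij}a_{ii'}$ and $a_{ij}a_{i'j'}$ over distinct indices. Put
$$Q(a)=a_{[2]}+\sum_ia_{i\cdot}^2+a_{\cdot\cdot}^2,$$
where a dot denotes summation. Then $a_{[3]}=\sum_ia_{i\cdot}^2-a_{[2]}$ and $a_{[4]}=a_{\cdot\cdot}^2-4a_{[3]}-2a_{[2]}$. So all three sums are at most $4Q(a)$ in absolute value.

Take $a_{ij}=Y_iY_j$ and $b_{ij}=\langle Z_i,Z_j\rangle_K$ for $i\ne j$. With $(k)_j$ the falling factorial, the mean square of $U$ over permutations is
$$v^2=\frac1{(k)_2^2}\Big\{\frac{2a_{[2]}b_{[2]}}{(k)_2}+\frac{4a_{[3]}b_{[3]}}{(k)_3}+\frac{a_{[4]}b_{[4]}}{(k)_4}\Big\}\le\frac{CQ(a)Q(b)}{k^6}.$$
Centering gives $EQ(a)=4(k)_2(EY^2)^2$ and $EQ(b)\le4(k)_2\|J\|_{HS}^2$. Hence $Ev\le C\|J\|_{HS}/k$ by Cauchy–Schwarz. The test rejects whenever $U>v/\sqrt\alpha$, so Markov's inequality completes the proof. ∎

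The upper bound in the next lemma is of the type given by Opper and Vivarelli (1999).

**Lemma 3.** *Assume the Gaussian model with $N<\infty$.*

*(a) On $L_2$,*
$$\{\Gamma+(L+\tau^2)I/N\}^{-1}\preceq\mathcal I\preceq(\Gamma+\tau^2I/N)^{-1}.$$
*Also, $g=\Gamma f$ satisfies $g(T)^\top\Omega_T^{-1}g(T)\le S(f)$ for every $T$.*

*(b) Fix $\Gamma$ and let $M=N\to\infty$. Then $E\{\tilde V(f)\mid X\}=\langle X,f\rangle$, and uniformly in $f$,*
$$E\tilde V(f)^2=S(f)+\{\tau^2+o(1)\}\frac{\|f\|^2}N,\qquad E\tilde V(f)^4\le CS(f)^2+\frac C{N^2}\int f^4.$$
*Moreover, $\mathcal I=\{1+o(1)\}(\Gamma+\tau^2I/N)^{-1}$ as forms.*

*Proof.* We use
$$g(T)^\top\Omega_T^{-1}g(T)=\sup_x\{2x^\top g(T)-x^\top\Omega_Tx\}.$$
Write $g=\Gamma h+g_1$. Expanding $E\{x^\top X(T)-\langle X,h\rangle\}^2\ge0$ for fixed $T$ bounds the supremum by $S(h)+|g_1(T)|^2/\tau^2$. The choice $g_1=0$ gives the pointwise claim. For the upper bound, put $\delta=\tau^2/N$, $h=(\Gamma+\delta I)^{-1}g$ and $g_1=\delta h$, and average over $T$.

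Each of $V(f)$ and $\tilde V(f)$ has the form $x(T)^\top W$, with $E\{x(T)^\top g(T)\}=\langle f,g\rangle$ for all $g$. Hence
$$\mathcal I(g)\ge2\langle f,g\rangle-E\{x(T)^\top W\}^2.$$
Since $EV(f)^2\le S(f)+(L+\tau^2)\|f\|^2/N$, maximizing over $f$ proves (a).

For (b), the conditional mean of $\bar X(t)$ given $X$ is the average of $X$ over the bin of $t$. Its expected conditional variance is $O(1/k)$. So $\sup_tE\{\bar X(t)-X(t)\}^2\to0$. Conditional normality and the binomial law of the bin counts give $\sup_tE\bar X(t)^4\le C$.

Given $X$ and $\bar X$, the difference $\tilde V(f)-\langle X,f\rangle$ is an average of $N-k^2$ centered i.i.d. terms. Their variance lies between $\tau^2\|f\|^2$ and $\int\{\tau^2+(X-\bar X)^2\}f^2$. Their expected fourth moment is at most $C\int f^4$. This gives both moment statements. The last claim follows by maximizing over $f$ as before. ∎

The second moment calculation below follows the method of Ingster (1993).

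**Lemma 4.** *Assume the Gaussian model.*

*(a) Let $v_1,\dots,v_p$ be $S$-orthogonal, with $\rho^2=\sum S(v_k)\le\sigma^2$. Let $P_\pi$ be the law of the sample when $\beta=\sum\pm v_k$ with independent fair signs. Let $Q$ be the null law with response variance $\sigma^2+\rho^2$. If the eigenvalues $b_k$ of the matrix $\{nA(v_j,v_k)/\sigma^2\}$ are below one, then*
$$\operatorname{TV}(Q,P_0)\le\sqrt n\rho^2/\sigma^2,\qquad E_Q(dP_\pi/dQ)^2\le e^{2n\rho^4/\sigma^4}\prod_k(1-b_k^2)^{-1/2}.$$

*(b) Let $\psi_1,\dots,\psi_p\in\mathcal H$ be orthonormal eigenfunctions of $\Gamma$ with eigenvalues $g_k>0$, and put $y_k=1+1/(Ng_k)$. Suppose $S\succeq\lambda$ on their span, where $0<\lambda\le\min(n^{-1/2},|y|/n)$. Then $\inf_\phi\operatorname{err}(\phi,\rho)\ge1-C\rho^2/\lambda$.*

*Proof.* (a) The Kullback–Leibler divergence of $Q$ from $P_0$ is at most $n\rho^4/(4\sigma^4)$. Pinsker's inequality gives the first claim.

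Put $v=\sigma^2+\rho^2$. Given $T$, the vector $(Y/\sqrt v,\Omega_T^{-1/2}W)$ is standard normal under $Q$. Under $\beta$, its covariance has the same diagonal blocks and the off-diagonal block
$$x_\beta=v^{-1/2}\Omega_T^{-1/2}(\Gamma\beta)(T).$$
By Lemma 3(a), $|x_\beta|^2\le\rho^2/v\le1/2$. If $N=\infty$, replace $W$ by the nondegenerate variables among the $\langle X,v_k\rangle$. The likelihood ratios depend on $X$ only through these.

A Gaussian integral shows that the product of the one-subject likelihood ratios for $\beta$ and $\beta'$ has conditional mean $(1-x_\beta^\top x_{\beta'})^{-1}$. For $|z|\le1/2$ we have $(1-z)^{-1}\le1+z+2z^2$. Averaging over $T$ and multiplying over subjects gives
$$E_Q(dP_\pi/dQ)^2\le e^{2n\rho^4/\sigma^4}E_{\beta,\beta'}\exp\{nA(\beta,\beta')/v\}.$$
Since $\cosh z\le e^{z^2/2}$, the last expectation can only increase when both sign vectors are replaced by standard normal vectors. It is then at most $\prod_k(1-b_k^2)^{-1/2}$.

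(b) We may assume that $x=\rho^2/\lambda$ is small. Take $v_k=\rho y_k\psi_k/(|y|\sqrt{g_k})$. Every resulting slope has $S(\beta)=\rho^2$ and $\|\beta\|_K^2\le x\le R^2$. By Lemma 3(a), or directly if $N=\infty$,
$$\{A(v_j,v_k)\}\preceq C\rho^2|y|^{-2}\operatorname{diag}(y_k).$$
Hence $\sum b_k^2\le Cx^2$. Also $n\rho^4\le x^2$, so part (a) gives $\operatorname{TV}(P_\pi,P_0)\le Cx$. ∎

**Lemma 5.** *(a) Let $S$ and $A\succeq0$ be any compact symmetric forms on $\mathcal H$. Suppose $y_0A-(S-\lambda)\succeq\eta$ for some $y_0,\eta>0$. Then there are finitely many $A$-orthonormal $f_k$ and numbers $0<w_k<y_0$ such that*
$$(S-\lambda)f_k=w_kAf_k,\qquad(S-\lambda)(f)\le\sum_kw_kA(f_k,f)^2,$$
*and $\operatorname{ind}(S-\lambda-yA)=\#\{k:w_k>y\}$ for $y\ge0$. Furthermore,*
$$w(\lambda)=\max\big\{\operatorname{tr}\{(S-\lambda)B\}:B\succeq0\text{ of finite rank},\ \|A^{1/2}BA^{1/2}\|_{HS}\le1\big\}. \tag{25}$$

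*(b) Assume the Gaussian model and (A2). For $\lambda>0$, put $p=\lambda^{-1/(2r)}$, $\kappa=1+p^{2a}/N$ and $G=S+\lambda$. Then*
$$C\kappa A-(S-\lambda)\succeq G/2,\qquad S-Cp^{2a}G/N\preceq A\preceq S.$$
*In particular, $w$ is finite and convex on $(0,\infty)$. For $\lambda\le c$,*
$$w(\lambda)\asymp\kappa\sqrt p,\qquad d(\lambda)\le C\kappa\sqrt p,\qquad\operatorname{tr}(G^{-1}\Sigma)\le C\kappa p.$$

*Proof.* (a) The form $y_0A-(S-\lambda)$ is an equivalent inner product on $\mathcal H$. Choose an orthonormal basis $x_k$ for it that diagonalizes $A$, with eigenvalues $\alpha_k\ge0$. Then $S-\lambda-yA$ is diagonal, with entries $(y_0-y)\alpha_k-1$.

For the finitely many $k$ with $y_0\alpha_k>1$, put $w_k=y_0-1/\alpha_k$ and $f_k=x_k/\sqrt{\alpha_k}$. The first assertions follow. Cauchy–Schwarz then bounds the trace in (25) by $w(\lambda)$. Equality holds at $B=\sum_kw_kf_k\otimes f_k/w(\lambda)$, or at $B=0$ if there are no positive weights.

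(b) The second part of (A2) gives $\|f\|^2\le Cp^{2a}G(f)$, so $\Sigma\preceq C\kappa G$. By Lemma 3(a), $A\preceq S$, and for every $x>0$,
$$A(f)\ge2xS(f)-x^2\{S(f)+C\|f\|^2/N\}.$$
The choices $x=c/\kappa$ and $x=1$ give the two inequalities between forms. Convexity follows from (25).

By the first part of (A2) and piecewise polynomial approximation, the eigenvalues of $\Gamma$ satisfy $\gamma_k\le Ck^{-2a}$. Hence $s_{2k-1}\le\gamma_k\mu_k\le Ck^{-2r}$. The second part, applied on $\operatorname{span}(\varphi_1,\dots,\varphi_k)$, gives $s_k\ge ck^{-2r}$. Also $h_k\le Cp^{2a}\min\{1,(p/k)^{2m}\}$. Summing these estimates bounds $d(\lambda)$ and the trace.

There are $\operatorname{ind}(S-\lambda)\le Cp$ positive weights, each at most $C\kappa$. So $w(\lambda)\le C\kappa\sqrt p$.

For the reverse inequality, choose $k\asymp p$ with $s_{2k}\ge2\lambda$. The span of the first $2k$ eigenvectors of $S$ contains a $k$-dimensional subspace that is $L_2$-orthogonal to the first $k$ eigenfunctions of $\Gamma$. On this subspace,
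$$S-\lambda\succeq S/2,\qquad A\preceq\frac{\gamma_{k+1}}{\gamma_{k+1}+\tau^2/N}\,S\preceq\frac C\kappa S.$$
Thus at least $k$ weights exceed $c\kappa$, and $w(\lambda)\ge c\kappa\sqrt p$. ∎

## References

Cai, T. T. and Yuan, M. (2012). Minimax and adaptive prediction for functional linear regression. *J. Amer. Statist. Assoc.* **107**.

Cardot, H., Ferraty, F., Mas, A. and Sarda, P. (2003). Testing hypotheses in the functional linear model. *Scand. J. Statist.* **30**.

Ermakov, M. S. (1991). Minimax detection of a signal in a Gaussian white noise. *Theory Probab. Appl.* **35**.

Hagrass, O., Sriperumbudur, B. K. and Li, B. (2024). Spectral regularized kernel two-sample tests. *Ann. Statist.* **52**.

Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *J. Multivariate Anal.* **14**.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. *Ann. Statist.* **41**.

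Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.* **2**.

Ingster, Yu. I., Sapatinas, T. and Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *Ann. Statist.* **40**.

Janson, S. (1995). Random regular graphs: asymptotic distributions and contiguity. *Combin. Probab. Comput.* **4**.

Kim, I., Balakrishnan, S. and Wasserman, L. (2022). Minimax optimality of permutation tests. *Ann. Statist.* **50**.

Kong, D., Staicu, A.-M. and Maity, A. (2016). Classical testing in functional linear models. *J. Nonparametr. Stat.* **28**.

Lei, J. (2014). Adaptive global testing for functional linear models. *J. Amer. Statist. Assoc.* **109**.

Mantel, N. (1967). The detection of disease clustering and a generalized regression approach. *Cancer Res.* **27**.

Mostafaiy, B. and Dawood, M. A. (2026). Robust global testing for mean functions in sparse and dense functional and longitudinal data. arXiv:2610.38307.

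Opper, M. and Vivarelli, F. (1999). General bounds on Bayes errors for regression with Gaussian processes. *Adv. Neural Inf. Process. Syst.* **11**.

Qu, S. and Wang, X. (2017). Optimal global test for functional regression. arXiv:1710.02269.

Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. *Ann. Statist.* **43**.

Yan, S. and Yao, F. (2026). Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional linear regression analysis for longitudinal data. *Ann. Statist.* **33**.

Zhou, H., Yao, F. and Zhang, H. (2023). Functional linear regression for discretely observed data: from ideal to reality. *Biometrika* **110**.
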